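# The optimal convergence rate for streaming linear and rectified linear systems with adversarial corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Needell and Rebrova proved that SGD-exp, the ℓ₁ stochastic gradient method with exponentially decaying steps, solves streaming systems under Massart noise at a rate of order $(1-2p)^2/d$, up to logarithms. We prove that no streaming algorithm with $o(d^2)$ bits of memory has a better order, and we find the exact optimal exponent for Gaussian measurements. A clipped variant of SGD-exp attains it. SGD-exp itself is optimal within a factor that is at most $\pi/2$ and tends to $1$ as $p\to1/2$. If the adversary may also choose which responses to corrupt, the optimal exponent vanishes at $p_*\approx0.239$, and SGD-exp converges linearly for every $p<p_*$. We also determine the optimal exponents for ReLU regression. The lower bounds place no restriction on computation or on the form of the update.

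## 1. Introduction

A Gaussian linear system in $d$ unknowns is determined exactly by $O(d)$ equations, even if a fixed fraction $p<1/2$ of the responses is false. A streaming method cannot keep these equations. It sees each one once, updates a small state and discards it. Known streaming methods converge at best geometrically, and their guarantees deteriorate as $p$ grows. We determine how much of this deterioration is forced by the lack of memory.

### 1.1. Robust linear and ReLU regression

The task is to recover $x\in\mathbb R^d$ from a stream of pairs $(a_k,y_k)$. An uncorrupted response is $\langle a_k,x\rangle$ in the linear problem and $\max\{0,\langle a_k,x\rangle\}$ in the ReLU problem. For both, Jeong, Needell and Rebrova [8] bound the error of SGD-exp after $T$ steps, up to a prefactor, by
$$\exp\Big(-c\,\frac{(1-2p)^2\,T}{d\log^2T}\Big).$$
Their method keeps one vector and uses one bit of each response. A competitor could keep $d^{0.99}$ vectors, estimate quantiles, run spectral filters, or exploit the fact that most responses are exact. We show that all of this can improve the exponent of a well-tuned SGD-exp by at most a factor $\pi/2$.

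### 1.2. On corruption models

Under *Massart noise*, independent coins decide which responses the adversary may replace. A *selective* adversary makes that decision itself after seeing the current row, subject to a budget. In the *fully adversarial* model it sees the whole stream in advance. Section 1.2 of [8] asks what corruption fraction SGD-exp, or any reasonable streaming method, can tolerate in the last model.

Our adversaries know the past, including the current memory state. This is the adversary handled by the drift analysis in [8], and it is explicit in [2, Definition 1]. For a deterministic method it needs only the past data. For a randomized method it is the white-box adversary of [1].

### 1.3. Contribution summary

The following statement summarizes Theorems 2–5.

**Theorem 1 (informal).** *Fix $0<p<1/2$, and let $d\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(d)$. Among streaming algorithms with $o(d^2)$ bits, the least number of linear measurements that guarantees error $\varepsilon$ with probability $1-o(1)$ under Massart noise is*
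$$(2+o(1))\,\frac{d\log(1/\varepsilon)}{J(p)},\qquad\text{where}\quad \frac2\pi(1-2p)^2\le J(p)\le(1-2p)^2 .$$
*The constant $J(p)$ is given by (2.1). For a selective adversary the same formula holds with another explicit constant, which vanishes at $p_*\approx0.239$. From $p_*$ on, even constant accuracy requires $T/d\to\infty$. For ReLU regression, the Massart exponent and the selective threshold are halved.*

### 1.4. Related works

For streaming Massart noise, the closest results are the upper bounds in [8] and those of Battaglia et al. [2], who analyze quantile Kaczmarz up to about $7\%$ corruption.

The number $0.239$ is the breakdown point of offline ℓ₁ regression, found by Dwork, McSherry and Talwar [5] and studied further by Karmalkar and Price [9]. There it is a limitation of one estimator. Here it limits every algorithm with subquadratic memory and linear sample size.

For uncorrupted regression with tiny noise, Sharan, Sidford and Valiant [18] proved a memory-dependent lower bound of order $d\log\log(1/\varepsilon)$. Recent preprints of OpenAI [11–14] prove the order $d\log(1/\varepsilon)$ for exact responses, with the explicit bound $2^{-16}d\log_2(1/\varepsilon)$ in [14]. These bounds do not grow with $p$. Pensia et al. [15] prove memory–sample tradeoffs for other robust testing problems. Diakonikolas et al. [4] study statistical rates and computational barriers for offline regression with contaminated responses.

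Two devices in our proof appear in the OpenAI preprints. One is to divide the memory cost among posterior replicas [12]. The other is to regularize the posterior by disclosing a region that contains the signal [13]. Our additions are an adversary that uses the disclosed region to choose its corruptions, and a replica estimate with the sharp constant for an arbitrary response channel. That constant may be zero.

Clipping and least favorable contamination go back to Huber [7]. Posterior means are known to be optimal within classes of gradient methods [3, 10]. Lemma 11 is an entropic conditional central limit theorem in the spirit of [17]. Theorem 3 uses the rescaling of [8] and the drift method of Hajek [6].

### 1.5. Organization

Section 2 gives the models and theorems. Section 3 develops the localization tool, and Section 4 proves the lower bound. Section 5 proves the matching convergence results. Section 6 treats ReLU regression, and Section 7 concludes.

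## 2. Main results

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $g$ is a standard normal variable with density $\varphi$. Constants $C,c$ may change from line to line and are absolute unless stated otherwise.

### 2.1. Model 1: Streaming linear system

**Assumption 1 (Measurement model).** The signal satisfies $|x|\le1$. Let $\mathcal F_k$ be generated by $x$ and everything that happens before row $k$ arrives. The row $a_k\sim N(0,I_d)$ is independent of $\mathcal F_k$.

**Assumption 2 (Corruption model).** Let $0<p<1/2$. There are indicators $\xi_k$ such that $y_k=\langle a_k,x\rangle$ when $\xi_k=0$. When $\xi_k=1$, the adversary chooses $y_k$ using $\mathcal F_k$, $a_k$ and its own randomness. We consider two cases.

- **(M)** *Massart:* $\xi_k$ is Bernoulli$(p)$ and independent of $(\mathcal F_k,a_k)$.
- **(S)** *Selective:* the adversary chooses $\xi_k$ after seeing $a_k$, subject to $\mathbb P(\xi_k=1\mid\mathcal F_k)\le p$.

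An *$s$-bit algorithm* has at most $2^s$ states and a fixed initial state. Each new state is an arbitrary measurable function of the old state, the index $k$, the exact pair $(a_k,y_k)$ and fresh randomness. After $T$ steps, the output $\hat x$ is drawn from a distribution determined by the final state.

### 2.2. Model 2: Streaming ReLU regression

The assumptions are the same, except that the uncorrupted response is $\sigma(\langle a_k,x\rangle)$, where $\sigma(t)=\max\{0,t\}$.

### 2.3. The optimal exponent and main theorems

Define $\tau$ by $\mathbb P(|g|>\tau)=p$. Put $\kappa(t)=p$ in case (M) and $\kappa(t)=\mathbf 1\{|t|>\tau\}$ in case (S). Set
$$R(h)=\mathbb E\big[(1-\kappa(g))(|g|-h)_+^2+\kappa(g)(|g|+h)^2\big],\qquad J=1-\min_{h\ge0}R(h).\tag{2.1}$$
Let $h_*$ be the minimizer, and let $\psi_h(t)=\max\{-h,\min\{t,h\}\}$. The quantity $R(h)$ is the worst mean squared error of $\psi_h$ in estimating $g$ from one corrupted observation.

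We also need $m=\mathbb E[(1-2\kappa(g))|g|]$. Explicitly,
$$m=\sqrt{2/\pi}\,(1-2p)\ \text{ in case (M)},\qquad m=\sqrt{2/\pi}\,(1-2e^{-\tau^2/2})\ \text{ in case (S)}.$$
By Lemma 8, $J>0$ exactly when $m>0$. In case (S) this means
$$p<p_*:=\mathbb P\big(|g|>\sqrt{2\log2}\big)\approx0.239 .$$

Our main result is the following lower bound.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $s\ge d$ and $\omega:=C_0(s/d^2)^{1/11}\le1$. In Model 1, case (M) or (S), for every $T$ and every $s$-bit algorithm there is an adversary such that, for $x$ uniform in the unit ball,*
$$I(x;\hat x)\le\tfrac12(\sqrt J+\omega)^2\,T+\omega d .$$
*Consequently, for every $0<\varepsilon<1$,*
$$\mathbb P(|\hat x-x|\le\varepsilon)\le\frac{(\sqrt J+\omega)^2\,T+4\omega d}{2d\log(1/\varepsilon)}.\tag{2.2}$$

The bound is uniform in $p$. For example, if $\omega\le1/12$ and $\varepsilon\le1/2$, then success probability $1/2$ under Massart noise requires
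$$T\ge\frac{d\log(1/\varepsilon)}{2(1-2p+\omega)^2}.$$

For the upper bounds, put $b_k=\sqrt d\,a_k/|a_k|$ and $\rho_k=G\lambda^{-k}$, and consider
$$x_{k+1}=x_k+\frac{\rho_k}{d}\,\psi\Big(\frac{y_k-\langle a_k,x_k\rangle}{\rho_k}\Big)\,b_k .\tag{2.3}$$
When $\psi$ is a multiple of the sign function, this is SGD-exp.

**Theorem 3.** *In Model 1, case (M) or (S), suppose that $m>0$. Let $(\psi,\Gamma)$ be either $(\psi_{h_*},J)$ or $(m\operatorname{sign},m^2)$. Fix $0<\eta<\Gamma$, put $\lambda=e^{(\Gamma-\eta)/(2d)}$, and assume $|x-x_0|\le3G/4$. There are $c,d_0>0$, depending only on $p$ and $\eta$, such that for $d\ge d_0$ and every adversary,*
$$\mathbb P\big(|x-x_k|\le Ge^{-(\Gamma-\eta)k/(2d)}\text{ for all }k\le T\big)\ge1-(T+1)e^{-cd}.$$

Next consider the *fully adversarial model with window $L$*. The adversary sees $x$ and all the independent Gaussian rows in advance. The stream is divided into consecutive windows of length $L$, and at most $pL$ responses may be changed in each. SGD-exp needs some such spreading, since otherwise all its large steps could be corrupted.

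**Theorem 4.** *Consider linear measurements in this model, with $L=\lceil C_1d\rceil$, where $C_1\ge1$ is fixed and $d$ is large.*

*(a) If $p<p_*$ and $C_1$ is large enough in terms of $p$, then SGD-exp with suitable parameters satisfies $|x-x_k|\le2e^{-ck/d}$ for all $k\le T$, with probability at least $1-Te^{-cd}$. Here $c=c(p,C_1)>0$.*

*(b) If $p>p_*$ and $d\le s\le cd^2$, then every deterministic $s$-bit algorithm that guarantees error $1/2$ with probability $1/2$ needs $T\ge c\,d\,(d^2/s)^{2/11}$.*

In the ReLU problem, as in [8], we multiply the increment in (2.3) by $\mathbf 1\{\langle a_k,x_k\rangle>0\}$. Let $J',m'$ be the values of $J,m$ at corruption level $p$ in case (M), and at level $2p$ in case (S). In the latter case we assume $p<1/4$.

**Theorem 5.** *Consider Model 2 with $p$ fixed.*

*(a) Let $d\to\infty$, $s=o(d^2)$ and $\log\log d\ll\log(1/\varepsilon)\le d$. An $s$-bit algorithm that guarantees error $\varepsilon$ with probability $1-o(1)$ for all $1/2\le|x|\le1$ needs*
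$$T\ge\frac{4d\log(1/\varepsilon)}{J'+o(1)}.$$

*(b) If $m'>0$ and $x_0\ne0$, Theorem 3 holds for $\psi=m'\operatorname{sign}$ with $\Gamma=(m')^2/2$. It holds for the corresponding clipped rule with $\Gamma=J'/2$, provided that $G\le c(p,\eta)|x|$.*

For $|x|\ge1/2$, the sign rule supplies the required warm start in $O(d)$ steps. Thus the two parts of Theorem 5 match.

**Remark 1 (SGD-exp is nearly optimal).** Under Massart noise, Lemma 8 gives $1\le J/m^2\le\pi/2$, and $J/m^2\to1$ as $p\to1/2$. At $p=0.4$, a value used in the experiments of [8], $J\approx0.0262$ and $m^2\approx0.0255$.

**Remark 2 (Finite precision and normalization).** Round each iterate to a nonzero point of a grid of mesh $\rho_k/d^3$, and stop if its norm exceeds $4$. For $G\le2$ this uses $O(d\log(d/\varepsilon))$ bits to reach error $\varepsilon$. Each rounding error is at most $\rho_k/d^2$ and is absorbed by the error terms in Sections 5 and 6. The upper bounds therefore hold within the class covered by Theorem 2.

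Theorem 2 also covers rows uniform on the unit sphere, as in [8]. An algorithm may begin by normalizing each equation, and the adversary can generate the independent norm itself.

**Remark 3 (The memory restriction is necessary).** Almost surely, every $x'\ne x$ satisfies fewer than $d$ of the uncorrupted linear equations. Once these outnumber the corrupted ones by $d$, the signal is the unique vector satisfying the most equations. For every $p<1/2$, this happens with high probability after $O(d/(1-2p)^2)$ steps.

The idea behind Theorem 2 is as follows. The adversary maintains a ball that contains $x$ and cannot be shrunk without spending information. It corrupts the residuals measured from the center of this ball. In a block of $n\ll d$ equations, a small memory can then extract only about $nJ/2$ nats about $x$. After each block the adversary updates the ball.

## 3. Background on information and localization

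All random variables take values in standard Borel spaces. Besides the chain rule and data processing, we use the following standard facts [16].

- **(I1)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- **(I2)** $\|\sqrt{dP/dQ}-1\|_{L^2(Q)}^2\le\mathrm{KL}(P\|Q)$. If $Q$ is a product measure, the divergences of the marginals sum to at most $\mathrm{KL}(P\|Q)$.
- **(I3)** Mutual information is lower semicontinuous under setwise convergence of the joint law.
- **(I4)** If an event has probability at most $\beta$ under the product of the marginals, its probability under the joint law is at most $(I+\log2)/\log(1/\beta)$.

Let $x$ be uniform in the unit ball, and fix $K\ge2$. A *localization* consists of a random variable $H$ with $I(x;H)<\infty$, together with an $H$-measurable center $x^\circ$ and radius $\rho$, such that $|x-x^\circ|\le\rho$ almost surely and $\mathbb E|\log\rho|<\infty$. Its potential is
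$$\Phi=d\,\mathbb E\log(1/\rho)-K\,I(x;H).$$
Given $H$, the signal lies in a set of prior measure at most $\rho^d$. Hence $d\,\mathbb E\log(1/\rho)\le I(x;H)$, and
$$\Phi\le-(K-1)\,I(x;H)\le0.\tag{3.1}$$

An *extension* is a localization based on $(H,M)$, where $M$ is drawn from a kernel given $(x,H)$. It may use a new ball. A localization is *stable* if no extension increases $\Phi$ by more than $1$.

**Lemma 6.** *Every localization has a stable extension whose potential is at least as large.*

*Proof.* By (3.1), the supremum of $\Phi$ over extensions is finite. Choose an extension within $1$ of the supremum and no worse than the original. Each of its extensions also extends the original. ∎

Write $v=(x-x^\circ)/\rho$, so that $|v|\le1$. For a linear subspace $U$, put
$$\Delta(v,U)=-2\log\operatorname{dist}(v,U)\in[0,\infty].$$

**Lemma 7.** *Let the localization be stable, and let $q\ge1$ satisfy $2K(q+1)\le d$. Every random subspace $U$ of dimension at most $q$, jointly distributed with $(x,H)$, satisfies*
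$$\mathbb E\Delta(v,U)\le\frac{CK}{d}\Big(I(x;U\mid H)+q\log\frac{ed}{q}\Big).$$

*Proof.* Assume the information is finite. Fix an integer $N_0$ and let $N=\min\{N_0,\lfloor d\Delta(v,U)/2\rfloor\}$. Then $\operatorname{dist}(v,U)\le e^{-N/d}$.

Take a net of the unit ball of $U$, determined by $(U,N)$, with mesh $e^{-N/d}\sqrt{q/d}$ and at most $(3e^{N/d}\sqrt{d/q})^q$ points. Let $u$ be its closest point to $P_Uv$. The ball with center $x^\circ+\rho u$ and radius
$$\rho'=\rho\,e^{-N/d}\sqrt{1+q/d}$$
contains $x$, and $d\log(\rho/\rho')\ge N-q/2$.

Extend the localization by $M=(U,N,u)$. Comparison with the geometric distribution of ratio $e^{-1/d}$ bounds the entropy of $N$ by $\mathbb EN/d+\log(d+1)$. Stability therefore gives
$$\mathbb EN-\frac q2\le1+K\Big(I(x;U\mid H)+\frac{q+1}{d}\,\mathbb EN+\log(d+1)+q\log\big(3\sqrt{d/q}\big)\Big).$$
Absorb the term containing $\mathbb EN$ into the left side, use $\log(d+1)\le q\log(ed/q)$, and let $N_0\to\infty$. ∎

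## 4. Lower bound for the linear problem

### 4.1. Initial reductions

A *channel* $\mathsf W$ is a Markov kernel from $\mathbb R$ to $\mathbb R$. If $r$ is its output on input $g$, let $\nu$ be the law of $r$ and put
$$J(\mathsf W)=\mathbb E\big[(\mathbb E[g\mid r])^2\big]\le1 .$$
We first construct the least favorable corruption.

**Lemma 8.** *If $m\le0$, then $J=0$. If $m\ge0$, then*
$$m^2\le J\le m^2+(m/p)^3,$$
*and there is a channel with $J(\mathsf W)=J$ that leaves its input $z$ unchanged with probability $1-\kappa(z)$. In case (M), also $J\le(1-2p)^2$.*

*Proof.* We have $R(0)=1$, $R'(0)=-2m$ and $R''\ge2p$. Thus $h_*=0$ if $m\le0$, and $0<h_*\le m/p$ otherwise. The two-sided bound follows from
$$1-R(h)=2hm-h^2+\mathbb E\big[(1-\kappa(g))(h-|g|)_+^2\big],$$
whose last term lies in $[0,h^3]$.

For $m\ge0$ we have $R'(h_*)=0$, that is,
$$\mathbb E[(1-\kappa(g))(|g|-h_*)_+]=\mathbb E[\kappa(g)(|g|+h_*)]=:B>0 .$$
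With probability $\kappa(z)$, let the channel replace $z$ by $-\operatorname{sign}(z)Y$, where $Y$ is independent with density
$$f_Y(t)=\frac2B(1-\kappa(t))(t-h_*)_+\varphi(t),\qquad t>0 .$$
An output with $|r|\le h_*$ equals the input almost surely. For $t>h_*$, the signed measure $\mathbb E[g-h_*;\,r\in dt]$ has density
$$(1-\kappa(t))(t-h_*)\varphi(t)-\frac B2f_Y(t)=0 .$$
By symmetry, $\mathbb E[g\mid r]=\psi_{h_*}(r)$. Its mean squared error is $R(h_*)$, so $J(\mathsf W)=J$.

Finally, in case (M), negate $g$ with probability $p$. The least mean squared error from this observation is $1-(1-2p)^2$, while that of $\psi_h$ is at most $R(h)$. Hence $J\le(1-2p)^2$. ∎

For the rest of this section, set
$$\delta=(s/d^2)^{1/10},\qquad\ell=\log(1/\delta),\qquad K=1/\delta,\qquad n=\lceil\delta^3d\rceil,\qquad q=\lceil\delta^5d\rceil .$$
By taking $C_0$ large we may assume that $\delta$ is below any fixed absolute constant. Since $s\ge d$, we have $\delta^5d\ge\sqrt d$. Each of $Kn/d$, $q/n$ and $s/(qn)$ is at most $2\delta^2$. For $\dim U\le q$, Lemma 7 becomes
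$$\mathbb E\Delta(v,U)\le C\delta^2\,\frac{I(x;U\mid H)}{n}+C\delta^4\ell .\tag{4.1}$$

The main step concerns one block of the stream.

**Proposition 9.** *Take a stable localization, an independent standard Gaussian $n\times d$ matrix $A$, and any channel $\mathsf W$. Obtain $r\in\mathbb R^n$ by passing the coordinates of $Av$ independently through $\mathsf W$. If $F$ takes at most $2^s$ values and is drawn from a kernel given $(H,A,r)$, then*
$$I(x;F\mid H)\le\frac n2\big(\sqrt{J(\mathsf W)}+C\delta\ell\big)^2 .$$

It suffices to prove this uniformly for $0<\theta<1$, with $Av$ replaced by
$$z=\sqrt{1-\theta^2}\,Av+\theta w,\qquad w\sim N(0,I_n)\text{ independent}.\tag{4.2}$$
To see this, note that $I(x;H)<\infty$ implies that $x$ has a density given $H$, and that $A$ has full row rank almost surely. For every measurable set $E$, the measure $\mathbb P((x,H)\in E,\ Av\in\cdot\mid H,A)$ therefore has a density. Its smoothing by (4.2) converges to it in total variation as $\theta\to0$. By dominated convergence, the law of $(x,H,F)$ converges setwise. Now apply (I3) to $I(x;H,F)$.

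From now on, $r$ is the output of the channel on input $z$.

### 4.2. Replica estimates

Given $(H,A,r)$, draw independent copies $(v_j,z_j)$, $1\le j\le q$, from the conditional law of $(v,z)$. Each copy has the same joint law with $(H,A,r)$ as the original. Put
$$U_j=\operatorname{span}(v_1,\dots,v_{j-1}),\qquad\Delta_j=\Delta(v_j,U_j),\qquad I_j=I(v_j;v_1,\dots,v_{j-1}\mid H).$$
Stability depends only on the joint law of the signal and the localization. So (4.1) applies to each copy:
$$\mathbb E\Delta_j\le C\delta^2I_j/n+C\delta^4\ell .\tag{4.3}$$

Let $\tilde v_j=(\sqrt{1-\theta^2}\,v_j,\ \theta e_j)\in\mathbb R^{d+q}$. Write its orthogonal projection onto the span of its predecessors as $\sum_{l<j}c_{jl}\tilde v_l$, and let $\beta_j$ be its squared distance from that span. Since $\beta_j\ge(1-\theta^2)e^{-\Delta_j}+\theta^2$,
$$\max\{\theta^2,e^{-\Delta_j}\}\le\beta_j\le1.\tag{4.4}$$
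Finally, put $\hat z_j=\sum_{l<j}c_{jl}z_l$.

**Lemma 10.** *Let $D=\mathrm{KL}(P_{H,A,r}\,\|\,P_{H,A}\otimes\nu^{\otimes n})$. For every channel and every $2\le q'\le q$,*
$$\sum_{j\le q'}I_j+(q'-1)D\le\sum_{j\le q'}\mathbb E\Big[\frac n2\Delta_j+\langle z_j,\hat z_j\rangle-\frac12|\hat z_j|^2\Big],$$
*and the left side is finite.*

*Proof.* We condition on $H$ and average over it at the end. Let $\mu$ be the conditional law of $v$, let $\gamma$ be the law of $A$, and let $\varphi_\beta$ be the density of $N(0,\beta I_n)$. Let $\mathsf W^*(r,dz)$ be the posterior law of a *standard* Gaussian input vector given its channel output $r$. Define
$$\mathcal L(A,v,z)=\frac{\varphi_{\theta^2}(z-\sqrt{1-\theta^2}Av)}{\varphi_1(z)},\qquad Z(A,r)=\int\mathcal L(A,v,z)\,\mu(dv)\,\mathsf W^*(r,dz).$$
Then $Z$ is the density of $(A,r)$ with respect to $\gamma\otimes\nu^{\otimes n}$, so $\mathbb E\log Z=D$.

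Consider the reference law
$$\gamma(dA)\,\nu^{\otimes n}(dr)\prod_{j\le q'}\mu(dv_j)\,\mathsf W^*(r,dz_j).$$
With respect to it, the true law $P$ of the data and the replicas has density $Z^{1-q'}\prod_j\mathcal L(A,v_j,z_j)$. Let $Q$ have density
$$\frac1\Psi\prod_j\mathcal L(A,v_j,z_j),\qquad\text{where}\quad\Psi=\int\prod_j\mathcal L(A',v_j,z_j)\,\gamma(dA').$$
Integrating out $A$ shows that $Q$ is a probability law under which the $v_j$ are independent with law $\mu$. Data processing and the chain rule give
$$\sum_{j\le q'}I_j\le\mathbb E\log\frac{dP}{dQ}=\mathbb E\log\Psi-(q'-1)D .\tag{4.5}$$

For fixed $v_1,\dots,v_{q'}$, the function $\Psi\prod_j\varphi_1(z_j)$ is the density of a Gaussian matrix with columns $z_j$. Its $n$ rows are independent, and their covariance is the Gram matrix of the $\tilde v_j$. Conditioning on the columns successively gives
$$\Psi=\prod_j\frac{\varphi_{\beta_j}(z_j-\hat z_j)}{\varphi_1(z_j)} .$$
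In particular, $\log\Psi\le q'n\log(1/\theta)+\frac12\sum_j|z_j|^2$, which is integrable. Log-likelihood ratios have integrable negative parts, so every term in (4.5) is finite. Finally, by (4.4),
$$\log\frac{\varphi_{\beta_j}(z_j-\hat z_j)}{\varphi_1(z_j)}\le\frac n2\Delta_j+\frac{|z_j|^2-|z_j-\hat z_j|^2}{2}.$$
Substituting this into (4.5) proves the lemma. ∎

Two replicas already show that $z$ is nearly standard Gaussian, even given $A$.

**Lemma 11.** *We have $D_0:=\mathrm{KL}(P_{H,A,z}\,\|\,P_{H,A}\otimes N(0,I_n))\le C\delta^2\ell\,n$.*

*Proof.* Apply Lemma 10 to the identity channel with $q'=2$. Then $D=D_0$, $z_1=z_2=z$ and $\hat z_1=0$. Moreover,
$$|c_{21}|\le\frac{|\langle v_1,v_2\rangle|}{\beta_1}\le\frac{\sqrt{\Delta_2}}{\beta_1},$$
because $|P_{U_2}v_2|^2\le1-e^{-\Delta_2}\le\Delta_2$.

Given $v_1$, the variable $|z|^2/\beta_1$ is $\chi_n^2$, so its second moment is at most $3n^2$. Also $\mathbb E\Delta_1\le\mathbb E\Delta_2$. By Cauchy–Schwarz and (4.3),
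$$I_2+D_0\le n\,\mathbb E\Delta_2+\sqrt3\,n\sqrt{\mathbb E\Delta_2}\le C\delta^2I_2+C\delta\sqrt{nI_2}+C\delta^2\ell\,n .$$
For small $\delta$, the right side is at most $I_2+C'\delta^2\ell\,n$. ∎

We return to a general channel. The next lemma produces the sharp constant.

**Lemma 12.** *Let $V\subset\mathbb R^n$ be a random subspace of dimension at most $q$, conditionally independent of $z$ given $(H,A,r)$. Then*
$$\mathbb E|P_Vz|^2\le n\big(\sqrt{J(\mathsf W)}+C\delta\ell\big)^2 .$$

*Proof.* Let $P$ be the law of $(H,A,z,r,V)$. Define $P_0$ by taking $z\sim N(0,I_n)$ independently of $(H,A)$, and then generating $r$ and $V$ by the same kernels. Then $\mathrm{KL}(P\|P_0)=D_0$.

Set $t=2\sqrt\ell$, $\bar z_i=\psi_t(z_i)$ and $f(r_i)=\mathbb E_0[\bar z_i\mid r_i]$. Decompose
$$z=(z-\bar z)+f(r)+\zeta,$$
where $f$ acts coordinatewise. We bound the three terms in turn.

First, given $v$, each $z_i$ is centered Gaussian with variance at most $1$. Since $\mathbb E(|g|-t)_+^2\le2e^{-t^2/2}=2\delta^2$,
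$$\mathbb E|z-\bar z|^2\le2\delta^2n .$$

Second, $|f|\le t$ and $\|f\|_{L^2(\nu)}\le\sqrt{J(\mathsf W)}+\sqrt2\,\delta$. If $P_i$ is the law of $r_i$ under $P$, the triangle inequality and (I2) give
$$\|f\|_{L^2(P_i)}\le\|f\|_{L^2(\nu)}+t\sqrt{\mathrm{KL}(P_i\|\nu)} .$$
These divergences sum to at most $D_0$. Hence
$$\big(\mathbb E|f(r)|^2\big)^{1/2}\le\sqrt n\big(\sqrt{J(\mathsf W)}+\sqrt2\,\delta\big)+t\sqrt{D_0}.$$

Third, under $P_0$ and given $(H,A,r,V)$, the $\zeta_i$ are independent and centered, and each lies in an interval of length $2t$. Hoeffding's lemma bounds the conditional expectation of $e^{\langle u,\zeta\rangle}$ by $e^{t^2|u|^2/2}$. Averaging over $u\sim N(0,P_V/(2t^2))$ gives
$$\mathbb E_0\exp\big(|P_V\zeta|^2/(4t^2)\big)\le2^{q/2}.$$
By (I1), $\mathbb E|P_V\zeta|^2\le4t^2(D_0+q)$.

Now combine the three estimates by Minkowski's inequality, using Lemma 11 and $q\le2\delta^2n$. ∎

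*Proof of Proposition 9.* Let $V_j=\operatorname{span}(z_1,\dots,z_{j-1})$. Since $\hat z_j\in V_j$,
$$\langle z_j,\hat z_j\rangle-\tfrac12|\hat z_j|^2\le\tfrac12|P_{V_j}z_j|^2 .$$
The subspace $V_j$ is conditionally independent of $z_j$ given $(H,A,r)$. Write $\Sigma=\sum_{j\le q}I_j$. Lemmas 10 and 12, together with (4.3), give
$$\Sigma\le C\delta^2\Sigma+C\delta^4\ell\,qn+\frac{qn}2\big(\sqrt{J(\mathsf W)}+C\delta\ell\big)^2 .$$
Since $\Sigma$ is finite and $J(\mathsf W)\le1$, enlarging $C$ yields $\Sigma/q\le\frac n2(\sqrt{J(\mathsf W)}+C\delta\ell)^2$.

Draw $F$ independently of the replicas given $(H,A,r)$. Each $(v_j,H,F)$ then has the law of $(v,H,F)$. By the chain rule,
$$q\,I(x;F\mid H)\le\sum_{j\le q}I(v_j;F,v_1,\dots,v_{j-1}\mid H)=\Sigma+I(v_1,\dots,v_q;F\mid H)\le\Sigma+s .$$
Finally, $s/q\le2\delta^2n$. ∎

### 4.3. Proof of Theorem 2

Take the channel from Lemma 8. In case (S) with $p>p_*$, take the channel for $p_*$, which also has $J(\mathsf W)=0$.

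Divide the stream into blocks of length $n$, padding the last block with rows that the algorithm ignores. Start with a constant $H$ and the unit ball, so that $\Phi=0$. In each block the adversary acts as follows.

1. It replaces the localization by a stable extension from Lemma 6. It knows $(x,H)$, so it can sample the additional variable.
2. For each row $a_k$, it passes $\langle a_k,v\rangle$ through the channel to obtain $r_k$, and reports $y_k=\langle a_k,x^\circ\rangle+\rho r_k$.
3. It appends to $H$ the state $F$ of the algorithm at the end of the block.

The response is correct whenever the channel leaves its input unchanged. In case (M), the Massart coin serves as the coin of the channel. In case (S), the conditional probability of corruption is at most $\mathbb P(|v||g|>\tau\mid v)\le p$, because $|v|\le1$. So the adversary is admissible.

The state at the start of a block is a function of $H$, and the responses are functions of $(H,A,r)$. Proposition 9 therefore applies to $F$. Step 1 does not decrease $\Phi$, and step 3 decreases it by $K\,I(x;F\mid H)$. At the end of the stream,
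$$\Phi\ge-K\,\frac{T+n}2\big(\sqrt J+C\delta\ell\big)^2 .$$
By (3.1),
$$I(x;\hat x)\le I(x;H)\le\frac1{1-\delta}\cdot\frac{T+n}2\big(\sqrt J+C\delta\ell\big)^2 .$$
Since $\delta\ell\le C(s/d^2)^{1/11}$ and $n\le2\delta^3d$, this gives the information bound for large $C_0$.

An estimate independent of $x$ succeeds with probability at most $\varepsilon^d$. Thus (2.2) follows from (I4) and $\log2\le\omega d$. ∎

## 5. Convergence analysis for the linear problem

### 5.1. SGD drift estimates and proof of Theorem 3

Constants in this subsection may depend on $p$. Put $u_k=(x-x_k)/\rho_k$ and $Y_k=|u_k|^2$. Let $\psi^{(k)}$ be the value of $\psi$ used in step $k$. Since $|b_k|^2=d$,
$$X_k:=d(Y_{k+1}-Y_k)=d(\lambda^2-1)Y_k-\lambda^2W_k,\qquad W_k=2\psi^{(k)}\langle b_k,u_k\rangle-(\psi^{(k)})^2 .$$

Suppose $0<Y_k\le1$, and let $g_k=\langle a_k,u_k\rangle/|u_k|$. Given $\mathcal F_k$, this variable is standard normal, and
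$$\mathbb E\big[|\langle b_k,u_k\rangle-g_k|\ \big|\ \mathcal F_k\big]\le1-|u_k|+Cd^{-1/2}.$$
On an uncorrupted step, $\psi^{(k)}=\psi(|u_k|g_k)$. For both rules this differs from $\psi(g_k)$ by at most $(1-|u_k|)|g_k|$.

Write $h=\sup|\psi|$. Up to an error with conditional mean at most $C(1-|u_k|+d^{-1/2})$, the variable $W_k$ is therefore at least
$$(1-\xi_k)\big(2g_k\psi(g_k)-\psi(g_k)^2\big)-\xi_k\big(2h|g_k|+h^2\big).\tag{5.1}$$
The decrease in (5.1) caused by setting $\xi_k=1$ is a nonnegative, nondecreasing function of $|g_k|$. In case (S), the mean of (5.1) is thus smallest when $\xi_k=\mathbf 1\{|g_k|>\tau\}$.

In both cases we may therefore replace $\xi_k$ by $\kappa(g_k)$ to get a lower bound. The resulting mean is $1-R(h_*)=J$ for the clipped rule and $2m^2-m^2=m^2$ for the sign rule. Hence
$$\mathbb E[W_k\mid\mathcal F_k]\ge\Gamma-C(1-|u_k|+d^{-1/2}).\tag{5.2}$$

We have $d(\lambda^2-1)=\Gamma-\eta+O(1/d)$. So there is $0<\alpha<1/4$ such that, for large $d$,
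$$\mathbb E[X_k\mid\mathcal F_k]\le-\eta/2\qquad\text{when }1-\alpha\le Y_k\le1.$$
On $\{Y_k\le1\}$ we have $|X_k|\le C(1+|\langle b_k,u_k\rangle|)$, which is conditionally sub-Gaussian, uniformly in $d$. For a small $t=t(p,\eta)>0$, it follows that $\mathbb E[e^{tX_k}\mid\mathcal F_k]$ is at most $1$ when $1-\alpha\le Y_k\le1$, and at most $2$ when $Y_k<1-\alpha$.

Let $k_*$ be the first index with $Y_k>1$. The expectation of $\exp(tdY_{k\wedge k_*})$ increases by at most $e^{td(1-\alpha)}$ per step. Also $Y_0\le9/16<1-\alpha$. Markov's inequality gives $\mathbb P(k_*\le T)\le(T+1)e^{-t\alpha d}$. ∎

### 5.2. Proof of Theorem 4

**(a)** Use $m>0$ and $\tau$ from case (S). Take $x_0=0$, $G=1$, $\psi=h\operatorname{sign}$ and $\lambda=e^{hm/(8d)}$, with $h>0$ to be chosen. Number the rows of one window $1,\dots,L$. We claim that the following properties hold with probability at least $1-e^{-cd}$.

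*(i) The matrices with rows $a_i$ and $b_i$ have norms at most $3\sqrt L$ and $4\sqrt L$, and $\big|\sqrt d/|a_i|-1\big|\le m/24$ for all $i$.*

These are standard Gaussian estimates [19].

*(ii) For every vector $e$ and every set $S$ with $|S|\le pL$,*
$$\sum_{i\notin S}|\langle b_i,e\rangle|-\sum_{i\in S}|\langle b_i,e\rangle|\ge\frac{mL}2|e| .$$

This is the inequality behind [5, 9]. Take $|e|=1$. With $a_i$ in place of $b_i$, the left side is at least $\sum_i\chi(\langle a_i,e\rangle)$, where
$$\chi(t)=|t|-2(|t|-\tau)_+-2p\tau.$$
The function $\chi$ is $1$-Lipschitz and $\mathbb E\chi(g)=m$. For fixed $e$, the sum is therefore at least $3mL/4$, except with probability $e^{-m^2L/32}$. For large $C_1$ we may take a union bound over an $(m/24)$-net of the sphere. By (i), passing to all unit vectors and replacing $a_i$ by $b_i$ each cost at most $mL/8$.

*(iii) For every $\epsilon\in\{-1,0,1\}^L$, the vectors $w_i=d^{-1}\sum_{j<i}\lambda^{1-j}\epsilon_jb_j$ satisfy $|w_i|\le4L/d$ and $\sum_{i\le L}|\langle b_i,w_i\rangle|\le CL^2/d$.*

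The first bound follows from (i). For fixed $\epsilon$, the variable $\langle b_i,w_i\rangle/|w_i|$, taken to be zero if $w_i=0$, is uniformly sub-Gaussian given the earlier rows. The absolute values of these variables sum to at most $CL$, except with probability $e^{-2L}$. A union bound over the $3^L$ patterns proves the second bound.

Assume (i)–(iii) in every window. Suppose a window starts with scale $\rho$ and error vector $e$, where $|e|\le\rho$. If $\epsilon_i$ are the signs used by the algorithm, the error before step $i$ is $e_i=e-h\rho w_i$, and
$$|e_{L+1}|^2\le|e|^2-\frac{2h\rho}d\sum_{i\le L}\lambda^{1-i}\epsilon_i\langle b_i,e_i\rangle+\frac{h^2\rho^2L}d .$$
The product $\epsilon_i\langle b_i,e_i\rangle$ equals $|\langle b_i,e_i\rangle|$ on uncorrupted steps and is at least $-|\langle b_i,e_i\rangle|$ otherwise. Also $1-\lambda^{-L}\le C'h$, where $C'$ denotes constants depending only on $C_1$. Properties (i)–(iii) give
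$$|e_{L+1}|^2\le|e|^2-\frac{h\rho L}d\big(m|e|-C'h\rho\big).$$

Choose $h$ small. If $|e|\ge\rho/2$, then
$$|e_{L+1}|^2\le\rho^2\Big(1-\frac{hmL}{4d}\Big)\le\rho^2\lambda^{-2L}.$$
If $|e|<\rho/2$, then $|e_{L+1}|\le(1/2+C'h)\rho\le\rho\lambda^{-L}$. Inside the window, $|e_i|\le(1+C'h)\rho\le2\rho\lambda^{-L}$. Induction over the windows proves (a).

**(b)** Use the selective adversary of Theorem 2 at level $p_*$, where $J=0$. Since the algorithm is deterministic, a fully adversarial opponent can simulate the entire interaction in advance. By the Azuma–Hoeffding inequality, the simulation exceeds the budget of some window with probability at most $Te^{-2(p-p_*)^2L}$. In that event the opponent corrupts nothing.

By (2.2), the success probability is at most
$$\frac{\omega^2T+4\omega d}{2d\log2}+Te^{-2(p-p_*)^2L}.$$
For small $c$ and large $d$, this is below $1/2$ whenever $s\le cd^2$ and $T\le c\,d(d^2/s)^{2/11}$. ∎

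## 6. Analysis of streaming ReLU regression

### 6.1. Initial reductions and proof of Theorem 5(a)

We may assume $s\ge d$ and $d\le T\le d^3$, since the conclusion is immediate for larger $T$. Put $\vartheta=1/\log d$ and take
$$x=(1/2,\ \vartheta x'),$$
where $x'$ is uniform in the unit ball of $\mathbb R^{d-1}$.

Write a row as $a=(\alpha,a')$, and call it *silent* if $\alpha\le-2\vartheta^{1/4}$. A row is non-silent with probability $\beta=1/2+o(1)$, independently of $a'$. A silent row has uncorrupted response zero unless $\langle a',x'\rangle>\vartheta^{-3/4}$. The probability that this exception ever occurs is at most $Te^{-(\log d)^{3/2}/2}=o(1)$.

From a ReLU algorithm we build a linear algorithm for $x'$. On receiving $(a',y')$, it does the following.

1. It draws standard normal variables $\alpha$ until it finds a non-silent one. It completes each silent value to a row using fresh Gaussian coordinates, and feeds that row to the ReLU algorithm with response zero.
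2. With the non-silent value, it feeds the row $(\alpha,a')$ with response $\sigma(\alpha/2+\vartheta y')$.

The simulation stops after $T$ ReLU steps and outputs the last $d-1$ coordinates of $\hat x/\vartheta$. It uses $s+O(\log d)$ bits. With probability $1-o(1)$, it finishes within $T'=\lceil\beta T+T^{2/3}\rceil$ linear measurements.

Take the adversary of Theorem 2 for this linear algorithm and horizon $T'$, at level $p$ in case (M) and at level $p/\beta$ in case (S). The ReLU adversary follows it on non-silent rows and leaves silent rows unchanged. This is admissible at level $p$, and the real and simulated experiments agree with probability $1-o(1)$.

The function $J$ is continuous in the corruption level, because $R$ is jointly continuous and its minimizers are locally bounded. Thus (2.2) gives
$$1-o(1)\le\frac{(J'+o(1))\,T/2+o(d)}{2(d-1)\log(\vartheta/\varepsilon)} .$$
Since $\log(\vartheta/\varepsilon)=(1-o(1))\log(1/\varepsilon)$, part (a) follows. ∎

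### 6.2. SGD drift estimates and proof of Theorem 5(b)

Since $x_0\ne0$, every iterate is almost surely nonzero. Let $\mathcal A_k=\{\langle a_k,x_k\rangle>0\}$. By the symmetry $a_k\mapsto-a_k$, this event has conditional probability $1/2$ and is conditionally independent of $|g_k|$ given $\mathcal F_k$.

Outside $\mathcal A_k$ we have $W_k=0$. Conditionally on $\mathcal A_k$, the Massart coin keeps its law, and a selective adversary corrupts with probability at most $2p$.

On $\mathcal A_k$, the uncorrupted ReLU residual has the same sign as the linear residual, as observed in [8]. The two are equal if $\langle a_k,x\rangle\ge0$, and both are negative otherwise. Since (5.1) depends on $g_k$ only through $|g_k|$, we obtain (5.2) for the sign rule with $\Gamma=(m')^2/2$.

For the clipped rule, the residuals differ only when $\langle a_k,x\rangle<0<\langle a_k,x_k\rangle$. On $\{Y_k\le1\}$, this event has conditional probability at most $CG/|x|$. By Cauchy–Schwarz, (5.2) holds with $\Gamma=J'/2$ and an additional error $C_p\sqrt{G/|x|}$. The warm start makes this error smaller than $\eta/4$.

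The stopping argument of Section 5.1 completes the proof for both rules. ∎

## 7. Conclusion

The factor $(1-2p)^2/d$ in the rate of SGD-exp is forced by subquadratic memory. The exact optimal exponent is the value of a scalar estimation game, and clipping the residual attains it. When the adversary chooses the corrupted positions, linear convergence at a rate of order $1/d$ ends at $p_*\approx0.239$, a threshold that SGD-exp reaches.

Three questions remain. The exponent $1/11$ is not optimized, and above $p_*$ we do not exclude recovery from polynomially many measurements. Our adversary sees the memory state, so the lower bounds do not cover randomized algorithms whose state is kept secret. Finally, Theorem 4(a) uses a budget in each window, and it would be useful to have a method that needs only a global budget.
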